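# The Order of Calls in Band Control of Mutual Proportional Reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which member a mutual insurer should call first. The reserve is a diffusion controlled by cheap proportional reinsurance, by refunds, and by general calls with a fixed cost $K^+$. In addition, each of $n$ members has given a pledge that can be drawn once, at the proportional cost of a general call and with no fixed cost. The pledges differ only in size. We prove that a band policy is optimal and that the unused pledges are worth exactly a certain amount of cash. This amount depends on the order in which they will be drawn.

The best order is governed by a new threshold $\widehat K$, which lies strictly below the known threshold $\overline K$ at which general calls cease to pay. Drawing the smallest pledge first is optimal for every list of pledges if and only if $K^+\le\widehat K$. For every fixed set of rational model parameters with $\widehat K<K^+<\overline K$, finding an optimal order is NP-hard. In this range, for a bounded total pledge, an explicit order of rising and then falling sizes is optimal up to an error quadratic in the largest pledge. The transition is caused by reinsurance: without it, smallest first is optimal for every $K^+$.

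## 1 Introduction

A mutual insurer, such as a marine P&I Club, refunds its members when the reserve is high and calls on them when it is low. Liu, Taksar and Yuan [10] modeled this as a two-sided impulse control problem combined with proportional reinsurance. They found that a band policy is optimal, and that calls are worth making only if their fixed cost $K^+$ is below a threshold $\overline K$. Their value function is a translate of the value function without calls, which is due to Cadenillas *et al.* [2]. The right to call is therefore equivalent to a fixed amount of cash.

The members in [10] are homogeneous and act as one unlimited source of funds. A single source is also assumed in related work on dividends and capital injections (e.g., Løkka and Zervos [11], Paulsen [12], He and Liang [4], Yao *et al.* [17], Renaud *et al.* [14]). Models with a credit line (Bolton *et al.* [1], Pierre *et al.* [13]) compare kinds of finance that have different costs. In this paper we consider sources that have the same cost and different sizes. Each member has pledged a sum that the club may draw on once. In what order should the club use these pledges? To our knowledge, this question has not been studied.

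The control problem has $2^n$ regimes, one for each set of unused pledges. We show that the translation principle of [10] holds in all of them, so that the problem reduces to ordering $n$ increasing maps of one variable. We then identify a second threshold $\widehat K\in(0,\overline K)$.

- If $K^+\le\widehat K$, the pledges should be drawn from the smallest to the largest, whatever their number and sizes.
- If $K^+>\widehat K$, no priority ranking of sizes is always optimal. When the total pledge is small, the largest should be drawn first.
- If $\widehat K<K^+<\overline K$ and the model parameters are rational, exact ordering is NP-hard. The parameters are held fixed here, and the input consists of the sizes alone.

In the last range we also give a simple rule whose error, for a bounded total pledge, is quadratic in the largest pledge. If reinsurance is unavailable, the first rule applies for every $K^+$.

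The problem of ordering a composition of maps was formulated by Kawase, Makino and Seimi [7]. They solved it for increasing affine maps and proved hardness for maps with two affine pieces; see also Kubo *et al.* [9]. Sedding [15] proved hardness for scheduling with a piecewise linear, V-shaped processing time. From the scheduling literature we borrow adjacent interchanges (Smith [16]), V-shaped sequences (Eilon and Chowdhury [3]), and the device of encoding a partition by the jobs placed on the two sides of a distinguished block. The hardness results of [7, 15] do not apply here, because they choose the maps as part of the input. Our maps form a fixed one-parameter family dictated by the HJB equation.

Section 2 sets up the model and its quasi-variational inequalities (QVI), which are solved in Section 3. Section 4 introduces $\widehat K$ and treats the order of the pledges on each side of it. Section 5 contains the verification theorem, and Section 6 concludes.

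## 2 The Model

### 2.1 Feasible Control

Let $w$ be a standard Brownian motion with respect to a filtration satisfying the usual conditions, and let $\mu,\sigma>0$. Member $i\in\{1,\dots,n\}$ has pledged an amount $L_i>0$. We write $\Lambda=\sum_iL_i$.

A control $U$ consists of a predictable retention level $u(t)\in[0,1]$ and a finite or infinite sequence of interventions at stopping times $\tau_1\le\tau_2\le\cdots$. The type of the $k$th intervention and its amount $\xi_k$ are $\mathcal F_{\tau_k}$-measurable. There are three types:

- a *refund*, with $\xi_k<0$;
- a *general call*, with $\xi_k>0$;
- a *drawing* on an unused pledge $i$, with $0\le\xi_k\le L_i$, after which that pledge expires.

The reserve is

$$X(t)=x+\int_0^t\mu u(s)\,ds+\int_0^t\sigma u(s)\,dw(s)+\sum_{\tau_k\le t}\xi_k ,$$

and the ruin time is $\tau=\inf\{t:X(t)<0\}$. Reinsurance is cheap: it reduces the drift and the volatility by the same factor.

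### 2.2 Cost Structure and Value Function

Let $r,K^+,K^->0$ and $0<c^-<1<c^+$. As in [10], a general call or a refund costs

$$g(\xi)=K^++c^+\xi\quad(\xi>0),\qquad g(\xi)=K^--c^-|\xi|\quad(\xi<0).$$

A drawing has been arranged in advance and costs only $c^+\xi$. Let $g_k$ be the cost of the $k$th intervention.

A control is *admissible* if it makes finitely many interventions in each bounded time interval, each intervention up to ruin leaves the reserve nonnegative, and $E\sum_{\tau_k\le\tau}e^{-r\tau_k}|g_k|<\infty$. It is convenient to reverse the sign used in [10] and maximize the net gain:

$$G(x;U)=-E\sum_{\tau_k\le\tau}e^{-r\tau_k}g_k,\qquad V(x)=\sup_UG(x;U).$$

The choice of the next pledge may depend on the entire past. For a permutation $\pi=(i_1,\dots,i_n)$, let $V_\pi$ be the supremum over controls whose $k$th drawing, if it occurs, is on pledge $i_k$. We call $\pi$ an *optimal order* if $V_\pi=V$. For $n=0$ we recover the model of [10].

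### 2.3 Variational Inequalities for the Optimal Value Function

Let $I$ denote the set of unused pledges. For a function $W(x,I)$, put $\mathcal L^uW=\frac12\sigma^2u^2W''+\mu uW'$ and

$$\mathcal MW(x,I)=\max\Big\{\sup_{\xi\ne0,\ \xi\ge-x}[W(x+\xi,I)-g(\xi)],\ \max_{i\in I}\sup_{0\le\xi\le L_i}[W(x+\xi,I\setminus\{i\})-c^+\xi]\Big\}.$$

**Definition 2.1.** A function $W$ solves the QVI if, for all $x>0$ and all $I$,

$$\max_{0\le u\le1}\mathcal L^uW\le rW,\qquad \mathcal MW\le W, \tag{1}$$

with equality in at least one of the two. At a jump of $W''$, both one-sided values must satisfy the first inequality.

## 3 Solution of the QVI

### 3.1 The Auxiliary Problem

Put

$$\gamma=\Big(1+\frac{\mu^2}{2r\sigma^2}\Big)^{-1},\qquad \tilde x_0=\frac{\sigma^2(1-\gamma)}{\mu},$$

and let $\rho_1>0>-\rho_2$ be the roots of $\frac12\sigma^2\rho^2+\mu\rho=r$. Let $v$ be the value function when there are no calls and no pledges. We use the following description from [2] and [10, Section 3.1.1].

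There are constants $C>0$ and $0<\bar B<\bar b$, with $\bar b>\tilde x_0$, such that $v$ is strictly increasing, is $C^1$ on $(0,\infty)$, is $C^2$ on $(0,\bar b)$, and has these properties.

**(V1)** $v(x)=Cx^\gamma$ on $[0,\tilde x_0]$; $\frac12\sigma^2v''+\mu v'=rv$ on $[\tilde x_0,\bar b)$; and $v'=c^-$ on $[\bar b,\infty)$.

**(V2)** $v'>c^-$ on $(0,\bar B)$; $v'<c^-$ on $(\bar B,\bar b)$; and $\int_{\bar B}^{\bar b}(c^--v')=K^-$.

**(V3)** $\mathcal L^uv\le rv$ for every $u\in[0,1]$, with equality on $(0,\bar b)$ for $u^*(x)=\min\{x/\tilde x_0,1\}$.

At $\tilde x_0$ we have $v''/v'=-\mu/\sigma^2\in(-\rho_2,\rho_1)$. Hence on $[\tilde x_0,\bar b]$ the function $v'$ is a combination of $e^{\rho_1x}$ and $e^{-\rho_2x}$ with positive coefficients. In particular it is log-convex there.

Direct substitution shows that $Cx^\gamma$ satisfies $\frac12\sigma^2v'''+\mu v''=rv'$ at $\tilde x_0$. Thus $v$ is $C^3$ on $(0,\bar b)$ and $v'''$ is locally Lipschitz. Moreover, $v'$ is strictly convex on $(0,\bar b)$, and $v''<0$ on $(0,\bar B]$.

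Let $\bar A\in(0,\bar B)$ solve $v'(\bar A)=c^+$, and define

$$\mathcal J(s)=\int_s^\infty(v'-c^+)^+,\qquad \overline K=\mathcal J(0).$$

If $K^+<\overline K$, let $S^*\in(0,\bar A)$ solve $\mathcal J(S^*)=K^+$. Otherwise put $S^*=0$. These are the threshold and the translation found in [10].

### 3.2 The Cash Equivalent of the Pledges

Set

$$p=\max\{v'/c^+,1\},\qquad q=p-1,\qquad P(x)=\int_0^xp .$$

The function $p$ is nonincreasing, and $c^+P=v$ on $[0,\bar A]$. For $0\le s<\bar A$ and $L>0$, define $f_L(s)$ by

$$P(f_L(s))=P(s+L)-L=P(s)+\int_s^{s+L}q. \tag{2}$$

Then $s<f_L(s)<\min\{s+L,\bar A\}$, and

$$\partial_sf_L(s)=\frac{p(s+L)}{p(f_L(s))}\in(0,1),\qquad \partial_Lf_L(s)=\frac{q(s+L)}{p(f_L(s))}\in[0,1). \tag{3}$$

For an order $\pi=(i_1,\dots,i_n)$, define

$$S_\pi=f_{L_{i_1}}\circ\cdots\circ f_{L_{i_n}}(S^*). \tag{4}$$

Note that the pledge drawn *first* corresponds to the *outermost* map. Let $S(I)$ be the largest value of (4) over all orders of the pledges in $I$. Since the maps are increasing,

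$$S(\emptyset)=S^*,\qquad S(I)=\max_{i\in I}f_{L_i}(S(I\setminus\{i\})).$$

**Theorem 3.1.** *The function $W(x,I)=v(x+S(I))$ solves the QVI.*

The only new inequality is the one for a drawing.

**Proposition 3.1.** *For $0\le s<\bar A$, $x\ge0$ and $0\le\xi\le L$,*

$$v(x+s+\xi)-c^+\xi\le v(x+f_L(s)).$$

*Equality holds for $x=0$ and $\xi=\min\{L,\bar A-s\}$.*

*Proof.* Write $f=f_L(s)$. If $s+\xi\le f$, the inequality is clear. Otherwise, since $v'\le c^+p$ and $p$ is nonincreasing,

$$v(x+s+\xi)-v(x+f)\le c^+[P(s+\xi)-P(f)]\le c^+\xi .$$

The last step holds because $P(s+\xi)-\xi$ is nondecreasing in $\xi$ and equals $P(f)$ at $\xi=L$. This function is constant for $\xi\ge\bar A-s$, which gives the equality case. ∎

*Proof of Theorem 3.1.* Put $z=x+S(I)\ge S^*$. The first inequality in (1) is (V3), and it is an equality for $z<\bar b$. For a refund of size $\eta$, (V2) gives

$$v(z-\eta)+c^-\eta-v(z)=\int_{z-\eta}^z(c^--v')\le K^- .$$

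Equality holds if $z\ge\bar b$ and $z-\eta=\bar B$. This refund is feasible because $S(I)<\bar B$. For a general call,

$$v(z+\xi)-c^+\xi-v(z)\le\mathcal J(z)\le\mathcal J(S^*)\le K^+ .$$

For a drawing on pledge $i$, apply Proposition 3.1 and the inequality $f_{L_i}(S(I\setminus\{i\}))\le S(I)$. ∎

In Section 5 we verify, using only the results above, that $V_\pi(x)=v(x+S_\pi)$ and $V=\max_\pi V_\pi$. An order is therefore optimal exactly when it maximizes (4).

## 4 The Optimal Order of Calls

### 4.1 A Second Threshold

On $(0,\bar A)$ define

$$h=\frac qp,\qquad \alpha=-\frac{h'}h=-\frac{p'}{pq}>0 .$$

By (3), $h$ is the cash equivalent of a marginal pledged dollar, and $\alpha$ is its rate of decay. We shall use the identities

$$-(\log q)'=\alpha p,\qquad -(\log p)'=\alpha q. \tag{5}$$

Let $\hat S\in(0,\bar A)$ be the solution of $v'(\hat S)=c^+/\gamma$, and put $\widehat K=\mathcal J(\hat S)$. Then $0<\widehat K<\overline K$, and

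$$K^+\le\widehat K\iff S^*\ge\hat S .$$

**Proposition 4.1.** *We have $\hat S<\tilde x_0$. The derivative $\alpha'$ is negative on $(0,\hat S)$ and positive on $(\hat S,\bar A)$. Also $\alpha''(\hat S)>0$ and $\alpha(\bar A-)=\infty$.*

*Proof.* For $x<\bar A$ with $x\le\tilde x_0$,

$$\frac1\alpha=\frac{xq}{1-\gamma},\qquad \Big(\frac1\alpha\Big)'=\frac{\gamma p-1}{1-\gamma}. \tag{6}$$

Suppose that $\tilde x_0<\bar A$. On $[\tilde x_0,\bar A)$ we have $p''=2\sigma^{-2}(rp-\mu p')$. The function $D=p'^2-qp''$ therefore satisfies

$$D'=2\sigma^{-2}(rp'-\mu D).$$

So $e^{2\mu x/\sigma^2}D$ is decreasing. Since $D(\bar A-)=p'(\bar A-)^2>0$, we get $D>0$. Writing $\alpha=p'/p-q'/q$ and using the log-convexity of $p$, we obtain

$$\alpha'=(p'/p)'+D/q^2>0\quad\text{on }[\tilde x_0,\bar A). \tag{7}$$

As $\alpha$ is $C^1$, (6) and (7) give $\gamma p(\tilde x_0)<1$, that is, $\hat S<\tilde x_0$. This inequality is trivial if $\tilde x_0\ge\bar A$. The remaining claims follow from (6), (7) and $q(\bar A)=0$. ∎

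Since $\hat S<\tilde x_0$, the new threshold is explicit in terms of the auxiliary solution:

$$\hat S=\Big(\frac{C\gamma^2}{c^+}\Big)^{1/(1-\gamma)},\qquad \widehat K=\overline K-c^+\hat S\,(\gamma^{-2}-1).$$

The next proposition compares the two orders of a pair of pledges of any size.

**Proposition 4.2.** *Let $0\le s<\bar A$ and $0<\ell<L$.*

*(i) If $f_\ell(s)\ge\hat S$, then $f_\ell(f_L(s))\ge f_L(f_\ell(s))$. The inequality is strict if also $f_\ell(s)+L<\bar A$.*

*(ii) If $f_\ell(s)+L\le\hat S$, then $f_\ell(f_L(s))<f_L(f_\ell(s))$.*

*Proof.* 1°. Fix $s$ and $\ell$, and let $L\ge\ell$ vary. Put $x=f_\ell(s)$ and $y=f_L(s)$. By (3),

$$x\le y<s+L<x+L,\qquad y+\ell\le x+L .$$

Let $\Delta(L)=P(f_\ell(y))-P(f_L(x))$, so that $\Delta(\ell)=0$. By (2),

$$\Delta=P(y+\ell)-\ell-P(x+L)+L,\qquad L=P(s+L)-P(y).$$

Consequently,

$$\Delta=\int_y^{y+\ell}q-\int_{s+L}^{x+L}p,\qquad \Delta'=\frac{p(y+\ell)\,q(s+L)}{p(y)}-q(x+L). \tag{8}$$

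If $x+L\ge\bar A$, then $\Delta'\ge0$.

2°. Suppose that $x+L<\bar A$, and let

$$\zeta=p\,\mathbf 1_{[s+L,\,x+L]}-q\,\mathbf 1_{[y,\,y+\ell]} .$$

This function is supported in $[x,x+L]$. It is nonpositive to the left of $s+L$ and is at least $1$ on $[s+L,x+L]$. By (8), $\int\zeta=-\Delta$. By (5) and (8), $\Delta'$ has the same sign as

$$\log\frac{q(s+L)}{q(x+L)}-\log\frac{p(y)}{p(y+\ell)}=\int\alpha\zeta=\int[\alpha-\alpha(s+L)]\,\zeta-\alpha(s+L)\,\Delta. \tag{9}$$

In case (i), $\alpha$ is strictly increasing on $[x,x+L]$, so the last integral in (9) is positive. Hence $\Delta\le0$ implies $\Delta'>0$. Starting from $\Delta(\ell)=0$, we conclude that $\Delta>0$ for $\ell<L<\bar A-x$. By 1°, $\Delta$ is nondecreasing for larger $L$.

In case (ii), that integral is negative for every size between $\ell$ and $L$. Hence $\Delta\ge0$ implies $\Delta'<0$, and so $\Delta(L)<0$. ∎

### 4.2 The Case of $K^+\le\widehat K$

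**Theorem 4.1.** *If $K^+\le\widehat K$, then for every list of pledges it is optimal to draw them in nondecreasing order of size.*

*Proof.* Every intermediate value in (4) is at least $S^*\ge\hat S$. Suppose that a larger pledge is drawn immediately before a smaller one. By Proposition 4.2(i) and the monotonicity of the maps, interchanging the two does not decrease $S_\pi$. Finitely many interchanges sort the list. ∎

**Corollary 4.1.** *If reinsurance is unavailable, so that $u\equiv1$, then nondecreasing order of size is optimal for every $K^+>0$.*

*Proof.* By [5], the auxiliary value function $v$ is now a positive multiple of $e^{\rho_1x}-e^{-\rho_2x}$ up to a level $\bar b$, and has slope $c^-$ beyond it. If $v'(0)\le c^+$, then $v'\le c^+$ everywhere. In that case $v$ itself satisfies (1) with $u=1$, the pledges have no value, and the order is immaterial.

If $v'(0)>c^+$, then (V2) holds, and so does (V3) with $u=u^*=1$. Sections 3.2 and 5 apply as written, except that when $S^*=0$ and no pledge is left, the process is ruined at zero, where $v=0$. The computation (7) now holds on all of $(0,\bar A)$. Thus Proposition 4.2(i) holds with $0$ in place of $\hat S$, and the proof of Theorem 4.1 applies. ∎

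### 4.3 The Case of $K^+>\widehat K$

**Theorem 4.2.** *Let $K^+>\widehat K$.*

*(a) If $\Lambda\le\hat S-S^*$, then the optimal orders are exactly those of nonincreasing size.*

*(b) There is a list consisting of several equal pledges and one larger pledge for which the larger pledge is neither first nor last in any optimal order. Hence no strict priority ranking of sizes is optimal for all lists.*

*Proof.* For (a), use $f_L(s)<s+L$. It shows that Proposition 4.2(ii) applies to every adjacent pair of unequal pledges.

For (b), choose $\delta>0$ with $S^*+3\delta\le\hat S$ and $\hat S+3\delta<\bar A$. The iterates $f_\delta^N(S^*)$ increase to $\bar A$, because $f_\delta$ has no fixed point below $\bar A$. Let $N$ be the least integer with $f_\delta^N(S^*)\ge\hat S$. Take $N$ pledges of size $\delta$ and one of size $2\delta$. If the large pledge is last, Proposition 4.2(ii) gives a strict improvement. If it is first, Proposition 4.2(i), with $s=f_\delta^{N-1}(S^*)$, gives a strict improvement. ∎

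For the rest of Section 4 we assume that $\widehat K<K^+<\overline K$, that is, $0<S^*<\hat S$. We change coordinates so that small pledges act almost as translations. Put

$$T(s)=\int_{S^*}^s\frac{dy}{h(y)},\qquad \phi_L=T\circ f_L\circ T^{-1},\qquad \beta=\alpha\circ T^{-1},\qquad \hat t=T(\hat S).$$

The function $T$ is convex, satisfies $T'\ge1$, and maps $[S^*,\bar A)$ onto $[0,\infty)$. We must maximize the value at $0$ of a composition of the maps $\phi_{L_i}$. Primes on $\phi_L$ denote derivatives in its argument $t=T(s)$.

By (3) and (5),

$$\partial_L\phi_L(t)=\frac{q(s+L)}{q(f_L(s))}\in[0,1],\qquad \partial_L^2\phi_L(t)\big|_{L=0}=-\beta(t).$$

In particular, $t\le\phi_L(t)\le t+L$. Where $s+L<\bar A$, the map $(t,L)\mapsto\phi_L(t)$ is $C^3$ with locally Lipschitz third derivatives. Taylor's formula gives, for bounded $t\ge0$ and small $L$,

$$\phi_L(t)=t+L-L^2\psi(t,L),\qquad \psi(t,0)=\tfrac12\beta(t), \tag{10}$$

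where $\psi$ has Lipschitz first derivatives. Thus, uniformly for bounded $t$,

$$\phi_L=t+L-\tfrac12\beta L^2+O(L^3),\qquad \phi_L'=1-\tfrac12\beta'L^2+O(L^3). \tag{11}$$

These expansions suggest the following *two-ended rule*. Start with the interval $[0,\Lambda]$ and take the pledges from the smallest to the largest. For each one, cut a segment of its length from the end of the remaining interval at which $\beta$ is larger, breaking ties arbitrarily. Then draw the pledges in the order of their segments, from right to left. The sizes drawn first rise and then fall.

**Theorem 4.3.** *Let $\widehat K<K^+<\overline K$ and $\Lambda_0>0$. There is a constant $C_0$, depending only on $\Lambda_0$ and the model parameters, with the following property. For every list with $\Lambda\le\Lambda_0$, the order $\pi$ given by the two-ended rule satisfies*

$$S_\pi\ge\max_{\pi'}S_{\pi'}-C_0M^2,\qquad M=\max_iL_i .$$

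*Proof.* We may assume that $M$ is small. For an arbitrary order $\pi'$, lay the pledges end to end on $[0,\Lambda]$, with the last one drawn at the left. Let $\ell_{\pi'}(t)$ be the size of the pledge covering $t$.

Since $\sum L_i^2\le\Lambda_0M$, (11) shows that each map is evaluated within $O(M)$ of the left end of its segment. Summing (11), we get

$$T(S_{\pi'})=\Lambda-\frac12\int_0^\Lambda\beta\,\ell_{\pi'}\,dt+O(M^2)=\Lambda-\frac12\int_0^M\!\!\int_{\{\ell_{\pi'}>y\}}\beta\,dt\,dy+O(M^2). \tag{12}$$

Fix $y\in(0,M)$. The measure of $\{\ell_{\pi'}>y\}$ does not depend on $\pi'$. Among subsets of $[0,\Lambda]$ of that measure, the integral of $\beta$ is least on a sublevel set of $\beta$. By Proposition 4.1, this set is an interval $[e,e']$. For the two-ended rule, $\{\ell_\pi>y\}$ is the interval $[l,l']$ that remains at some stage.

Suppose that $l>e+M$. Just before the last cut on the left preceding that stage, the remaining interval was $[a,a']$, with $a>e$, $a'>e'$ and $\beta(a)\ge\beta(a')$. Since $a'$ lies outside the sublevel set, $\beta(a')>\beta(e)$. But $e<a<a'$, so Proposition 4.1 gives $\beta(a)<\max\{\beta(e),\beta(a')\}=\beta(a')$. This is a contradiction. The case $l<e-M$ is symmetric.

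Hence $|l-e|\le M$, and the inner integral in (12) is within $O(M)$ of its minimum. Integrating in $y$ and using $T'\ge1$ completes the proof. ∎

Let $t^\dagger>\hat t$ be the point at which $\beta(t^\dagger)=\beta(0)$, and put $S^\dagger=T^{-1}(t^\dagger)$.

**Remark 4.1.** Both monotone orders can lose an amount of order $M$. Take $\Lambda=t^\dagger$, with half of the total in pledges of size $M$ and half in pledges of size $M/2$. Neither half of $[0,t^\dagger]$ is a sublevel set of $\beta$, so the claim follows from (12).

### 4.4 Hardness of the Exact Order

**Theorem 4.4.** *Fix rational values of $\mu,\sigma,r,c^\pm,K^\pm$ with $\widehat K<K^+<\overline K$. It is NP-hard to find an optimal order for a given list of rational sizes $L_1,\dots,L_n$, written in binary.*

We construct a fixed block of pledges such that any very small pledges must be drawn before the whole block or after it. The value will then depend, to second order, only on how their total is divided. The construction takes three propositions.

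**Proposition 4.3.** *We have $t^\dagger\ge2\hat t$.*

*Proof.* Let $R=-p/p'$, so that $1/\alpha=qR$. Up to $\tilde x_0$ we have $R'=1/(1-\gamma)$. Beyond $\tilde x_0$,

$$R'=-1+2\sigma^{-2}(rR^2+\mu R).$$

Since $R'$ is continuous, both $R$ and $R'$ increase there. Therefore, throughout $(0,\bar A)$,

$$(1/\alpha)'=qR'-p\ge\frac{\gamma p-1}{1-\gamma}.$$

Convexity gives $p(\hat S+z)+p(\hat S-z)\ge2/\gamma$ whenever both points lie in $(0,\bar A)$. Hence $1/\alpha(\hat S+z)-1/\alpha(\hat S-z)$ is nondecreasing in $z\ge0$, and so $\alpha(\hat S+z)\le\alpha(\hat S-z)$.

Since $\alpha(S^\dagger)=\alpha(S^*)$, it follows that $S^\dagger-\hat S\ge\hat S-S^*$. The convexity of $T$ now gives $t^\dagger-\hat t\ge\hat t$. ∎

**Proposition 4.4.** *For all small $\lambda>0$, the function $\phi_\lambda'-1$ has exactly one zero $\theta(\lambda)$ in $[0,t^\dagger+1]$, and $\phi_\lambda''(\theta(\lambda))<0$. The function $\theta$ is analytic near $0$, with*

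$$\theta(0)=\hat t,\qquad \theta'(0)=-\frac{2-\gamma}{3(1-\gamma)}<-\frac23 .$$

*Proof.* By (11), $\lambda^{-2}\log\phi_\lambda'\to-\beta'/2$ uniformly. So it suffices to work near $\hat t$. There $\lambda^{-2}\log\phi_\lambda'$ is analytic in $(t,\lambda)$, because $\hat S<\tilde x_0$.

Write $t=T(s)$, $f=f_\lambda(s)$ and $z=s-\hat S$. By (2), (3) and (5),

$$\log\phi_\lambda'(t)=\int_s^f\alpha-\int_f^{s+\lambda}\alpha q,\qquad f-s=\int_f^{s+\lambda}q .$$

The second identity allows us to subtract $\alpha(s)$ from $\alpha$ in the first. Put $\kappa=\alpha''(\hat S)>0$. For $0\le y\le1$,

$$\alpha(s+\lambda y)-\alpha(s)=\kappa\lambda\big(zy+\tfrac12\lambda y^2\big)+O\big(\lambda(z^2+\lambda^2)\big).$$

Up to errors $O(|z|+\lambda)$, we have $(f-s)/\lambda=1-\gamma$ and $q=(1-\gamma)/\gamma$ on the range of integration. Integration gives

$$\lambda^{-2}\log\phi_\lambda'(t)=-\frac{\kappa(1-\gamma)}2\Big(z+\frac{2-\gamma}3\,\lambda\Big)+O(z^2+\lambda^2).$$

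The implicit function theorem and $T'(\hat S)=1/(1-\gamma)$ complete the proof. ∎

Consider a composition of maps evaluated at $0$. A *slot* is a place at which a further map could be inserted. Its *weight* is the derivative of the final value with respect to the intermediate value at that place. A slot between two factors is called *interior*.

**Proposition 4.5.** *There are $\delta,\lambda>0$ and integers $N_1,N_2\ge1$ such that*

$$F=\phi_\delta^{N_2}\circ\phi_\lambda\circ\phi_\delta^{N_1}$$

*has the following properties. Each factor is $C^3$, in its size and its argument, near the point at which it is evaluated in $F(0)$.*

*(a) $F(0)=t^\dagger$, $F'(0)=1$, $F''(0)<0$ and $\partial_\lambda F'(0)\ne0$. The Jacobian of $(F'(0),F(0))$ with respect to $(\delta,\lambda)$ is nonsingular.*

*(b) Every interior slot has weight less than $1$.*

*(c) Any other position of $\phi_\lambda$ among the $N_1+N_2$ copies of $\phi_\delta$ gives a strictly smaller value at $0$.*

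*Proof.* 1°. By Propositions 4.3 and 4.4, $\hat t+t^\dagger\theta'(0)<0$. We can therefore fix $\lambda_0>0$ so small that the following hold. Proposition 4.4 applies, and $T^{-1}(t^\dagger+1)+\lambda_0<\bar A$. The numbers

$$m_1=\theta(\lambda_0),\qquad m_2=t^\dagger-\phi_{\lambda_0}(m_1)$$

are positive, with $m_1<\hat t$. Finally, $\theta'(\lambda_0)<0$ and

$$d_0:=m_1\,\partial_\lambda\phi_{\lambda_0}(m_1)+(m_1+m_2)\,\theta'(\lambda_0)<0 .$$

Put $\chi=\phi_{\lambda_0}''(m_1)<0$. Differentiating $\phi_\lambda'(\theta(\lambda))=1$ gives $\partial_\lambda\phi'_{\lambda_0}(m_1)=-\chi\theta'(\lambda_0)\ne0$.

For a large integer $k$, let $N_j=\lfloor km_j\rfloor$ and $\delta=d/k$, with $d$ near $1$. By (10), each application of $\phi_{d/k}$ adds $d/k$ and a remainder. The remainder is $O(k^{-2})$, together with its derivatives in $(t,d)$ up to order two. The chain rule and the discrete Gronwall inequality give $\phi_{d/k}^{N_j}(t)\to t+m_jd$ in $C^2$. Therefore

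$$F(t)\longrightarrow\phi_\lambda(t+m_1d)+m_2d$$

in $C^2$, as a function of $(t,d,\lambda)$ near $(0,1,\lambda_0)$.

For the limit function, the equations $F'(0)=1$ and $F(0)=t^\dagger$ hold at $(d,\lambda)=(1,\lambda_0)$. Their Jacobian determinant there is

$$\det\begin{pmatrix}m_1\chi&-\chi\theta'(\lambda_0)\\ m_1+m_2&\partial_\lambda\phi_{\lambda_0}(m_1)\end{pmatrix}=\chi d_0\ne0 .$$

A nonsingular zero persists under $C^1$ perturbations. Thus, for large $k$, the equations have a nonsingular solution $(d,\lambda)$ tending to $(1,\lambda_0)$. This solution satisfies (a). We use it below, with error terms that are uniform in $k$.

2°. Suppose that $j$ applications of $\phi_\delta$ take $t$ to $t'$. Summing the logarithms of the derivatives in (11), we obtain

$$\log(\phi_\delta^j)'(t)=-\frac\delta2[\beta(t')-\beta(t)]+O\big(\delta^2(t'-t)\big). \tag{13}$$

Put $y_j=\phi_\delta^j(0)$, so that $y_{N_1}\to m_1<\hat t$. For $1\le j\le N_1$, the slot at $y_j$ has weight $1/(\phi_\delta^j)'(0)$, because $F'(0)=1$. This is less than $1$ by (11), since $\beta'$ is negative and bounded away from zero on $[0,y_{N_1}]$.

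Any other interior slot is at a point $t\in[m_1/2,t^\dagger)$, and only copies of $\phi_\delta$ are applied after it. On this interval $\beta(t^\dagger)-\beta(t)\ge c\,(t^\dagger-t)$ for some $c>0$. By (13), its weight is less than $1$ for large $k$. This proves (b).

3°. Let $N=N_1+N_2$ and $Y_j=\phi_\delta^{N-j}(\phi_\lambda(y_j))$ for $0\le j\le N$. The difference $Y_{j+1}-Y_j$ has the sign of $\Gamma(y_j)$, where

$$\Gamma=\delta^{-1}(\phi_\lambda\circ\phi_\delta-\phi_\delta\circ\phi_\lambda).$$

Since $m_1+m_2\le t^\dagger$, all the $y_j$ lie in $[0,t^\dagger+\frac12]$ for large $k$. On this interval $\Gamma\to\phi_{\lambda_0}'-1$ in $C^1$. So $\Gamma$ has a single zero there, and changes sign from positive to negative. By (11),

$$\Gamma=\phi_\lambda'-1+\frac\delta2\big[\phi_\lambda''-\beta\phi_\lambda'+\beta\circ\phi_\lambda\big]+O(\delta^2).$$

Put $y=y_{N_1}$. Apply (13) to both runs of $\phi_\delta$ in $F$, and use $F'(0)=1$ and $\beta(t^\dagger)=\beta(0)$. This yields

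$$\phi_\lambda'(y)=1+\frac\delta2\big[\beta(y)-\beta(\phi_\lambda(y))\big]+O(\delta^2).$$

Hence $\Gamma(y_{N_1})=\frac12\chi\delta+o(\delta)<0$. Since $y_{N_1-1}=y-\delta+O(\delta^2)$ and $\Gamma'=\chi+o(1)$ between these two points,

$$\Gamma(y_{N_1-1})=-\tfrac12\chi\delta+o(\delta)>0 .$$

Thus $Y_j$ increases strictly up to $j=N_1$ and decreases strictly afterwards. This proves (c). ∎

*Proof of Theorem 4.4.* 1°. Fix the block of Proposition 4.5, and put

$$\omega=-F''(0)>0,\qquad \nu=\omega/\partial_\lambda F'(0).$$

We reduce from PARTITION [6]: given positive integers $a_1,\dots,a_m$ with sum $2H$, decide whether some subset has sum $H$.

Let $\varepsilon=\varepsilon_0/H^2$, where $\varepsilon_0$ is a small rational constant chosen below. Form a list from $N_1+N_2$ pledges of size $\delta$, one of size $\lambda+\nu\varepsilon$, and $m$ *small pledges*

$$\ell_j=\varepsilon a_j/H .$$

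The small pledges have total $2\varepsilon$, and each is at least $\varepsilon/H$. The constants in the error terms below depend on the fixed block, but not on the instance or on $\varepsilon_0\le1$.

Let $F_\varepsilon$ be $F$ with $\lambda$ replaced by $\lambda+\nu\varepsilon$. For $0\le y\le2\varepsilon$,

$$F_\varepsilon(y)=F_\varepsilon(0)+y+\omega\varepsilon y-\tfrac12\omega y^2+O(\varepsilon^3). \tag{14}$$

By (11), a run of small pledges indexed by a set $Q$, in any order, takes $t$ to

$$t+\sum_Q\ell_j-\tfrac12\beta(t)\sum_Q\ell_j^2+O(\varepsilon^3). \tag{15}$$

2°. By (3), the small pledges and the perturbation of $\lambda$ change the value $T(S_\pi)$ of any order by $O(\varepsilon)$. By Proposition 4.5(c), an optimal order must therefore arrange the block as in $F$, provided that $\varepsilon_0$ is small.

Suppose that the block is so arranged and that slot $i$, of weight $W_i$, receives small pledges of total $x_i$. The value is

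$$F_\varepsilon(0)+\sum_iW_ix_i+O(\varepsilon^2).$$

The two end slots have weight $1$. By Proposition 4.5(b), using an interior slot loses at least a fixed multiple of $\varepsilon/H$. This exceeds the error $O(\varepsilon^2)$ for small $\varepsilon_0$. Thus an optimal order uses only the two end slots.

3°. For such an order, let $Q$ index the small pledges drawn after the block, and let $x=\sum_Q\ell_j$. Apply (15) at $t=0$, then (14), and then (15) at $t=t^\dagger+O(\varepsilon)$. Because $\beta(t^\dagger)=\beta(0)$, the two sums of squares combine into a term that does not depend on $Q$. The result is

$$T(S_\pi)=Z-\frac\omega2(x-\varepsilon)^2+O(\varepsilon^3)=Z-\frac{\omega\varepsilon^3}{2\varepsilon_0}\Big(\sum_Qa_j-H\Big)^2+O(\varepsilon^3), \tag{16}$$

where

$$Z=F_\varepsilon(0)+2\varepsilon+\tfrac12\omega\varepsilon^2-\tfrac12\beta(0)\sum_{j=1}^m\ell_j^2$$

is independent of the order. For small $\varepsilon_0$, an order with $\sum_Qa_j=H$ is therefore strictly better than every order with $\sum_Qa_j\ne H$. An optimal order thus decides the instance.

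4°. It remains to make the list rational. Round $\delta$ and $\lambda+\nu\varepsilon$ to within $\varepsilon^3$. By (3), this changes the value of every order by $O(\varepsilon^3)$. All the strict comparisons above survive when $\varepsilon_0$ is small enough. The rounding requires $O(1+\log H)$ digits of the fixed numbers $\delta,\lambda,\nu$.

These digits can be computed in polynomial time. On each of its pieces, $v$ is an elementary function. The constants $C,\bar A,S^*,S^\dagger$ and the pair $(\delta,\lambda)$ are successively determined as nonsingular zeros of $C^1$ functions formed from these pieces, their derivatives and their inverses. For $C$ the equation is the area condition in (V2). For $(\delta,\lambda)$, the equation $F(0)=t^\dagger$ says that the corresponding composition of the maps $f_L$ takes $S^*$ to $S^\dagger$. Derivatives of $F$ involve $T$ only through $T'=1/h$.

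Newton's iteration with a fixed rational approximation of the inverse Jacobian, started at a fixed nearby rational point, converges geometrically to each such zero. The number $\nu$ is then obtained by direct evaluation. The starting data, like $N_1,N_2$ and $\varepsilon_0$, are constants of the reduction. ∎

## 5 Verification Theorem and the Optimal Control

Fix an order $\pi=(i_1,\dots,i_n)$, and define

$$S_n=S^*,\qquad S_{k-1}=f_{L_{i_k}}(S_k).$$

Then $S_0=S_\pi$, and $S_k$ is the cash equivalent of the rights that remain after $k$ drawings. After $k$ drawings, the control $U_\pi$ acts as follows.

- It retains the fraction $u^*(X+S_k)$ of the risk.
- When $X\ge\bar b-S_k$, it refunds down to $\bar B-S_k$.
- When $X=0$ and $k<n$, it draws $\min\{L_{i_{k+1}},\bar A-S_{k+1}\}$ on pledge $i_{k+1}$.
- When $X=0$, $k=n$ and $S^*>0$, it makes a general call of $\bar A-S^*$.

If $k=n$ and $S^*=0$, the reserve is a geometric Brownian motion near zero. It does not reach zero from a positive level, and it stays at zero if it starts there. Thus ruin never occurs under $U_\pi$.

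**Theorem 5.1 (Verification theorem).** *For every order $\pi$ and every $x\ge0$,*

$$V_\pi(x)=G(x;U_\pi)=v(x+S_\pi),\qquad V(x)=v\big(x+\max_\pi S_\pi\big).$$

*In particular, the order of the pledges can be fixed at time zero without loss.*

*Proof.* 1°. Let $U$ be admissible, let $\epsilon>0$, and put $W^\epsilon(x,I)=v(x+\epsilon+S(I))$. By Theorem 3.1, this nonnegative function satisfies both inequalities in (1) for all $x\ge0$. Its derivative is bounded and Lipschitz, and is $C^1$ except at one point. So Itô's formula applies between interventions, and the stochastic integral is a martingale.

The drift of $e^{-rt}W^\epsilon(X(t),I(t))$ is nonpositive, and its jump at the $k$th intervention is at most $e^{-r\tau_k}g_k$. Stop at $t\wedge\tau$ or after the $m$th intervention, whichever is earlier, and discard the nonnegative terminal value. We obtain

$$W^\epsilon(x,\{1,\dots,n\})\ge-E\sum_{k\le m,\ \tau_k\le t\wedge\tau}e^{-r\tau_k}g_k .$$

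Let $m,t\to\infty$, using dominated convergence, and then let $\epsilon\to0$. This gives $V(x)\le v(x+\max_\pi S_\pi)$.

If $U$ follows the order $\pi$, the same argument applies to the functions $v(x+\epsilon+S_k)$. Only the inequality for the next pledge is needed, and this is Proposition 3.1. Hence $V_\pi(x)\le v(x+S_\pi)$.

2°. Under $U_\pi$ the coefficients are Lipschitz, so the reserve is well defined between interventions. Each intervention places it at one of finitely many points, each in the interior of the relevant continuation interval. The conditional expected discount factor until the next intervention is therefore bounded by a constant less than $1$. It follows that $E\sum_ke^{-r\tau_k}<\infty$. The costs are bounded for a given $x$, so $U_\pi$ is admissible.

After a possible initial refund, $X+S_k\le\bar b$. Both $v$ and $u^*v'$ are bounded on $(0,\bar b]$. By (V3), the drift of $e^{-rt}v(X(t)+S_k)$ vanishes. Each intervention gives equality in the corresponding inequality: by (V2) for a refund, by Proposition 3.1 for a drawing, and by $\mathcal J(S^*)=K^+$ for a general call.

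Itô's formula and the limit $t\to\infty$ now give $G(x;U_\pi)=v(x+S_\pi)$. The remaining case, in which $n=0$ and $x=S^*=0$, is trivial. ∎

**Remark 5.1.** The threshold $\widehat K$ has an interpretation in the model without pledges. Let $K^+<\overline K$, and let $\Theta$ be the time between two consecutive general calls. Differentiating the equality in (V3) gives $\mathcal L^{u^*}v'=rv'$ on $(0,\bar b)$, and we also have $v'(\bar b)=v'(\bar B)$. So $e^{-rt}v'(X(t)+S^*)$ is a bounded martingale between calls, and

$$Ee^{-r\Theta}=\frac{c^+}{v'(S^*)} .$$

Hence $K^+\le\widehat K$ exactly when $Ee^{-r\Theta}\ge\gamma$. Smallest first is the right rule for a club whose general calls are frequent in this sense.

## 6 Conclusions

Unused pledges act on the club exactly as cash does. They translate the refund band and the retention function, and they are drawn only when the reserve is empty. The size of the translation depends on the planned order, even though every member charges the same price.

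Reinsurance creates the difficulty. Without it, the rate $\alpha$ is increasing and the pledges can be sorted by size. With it, the value function is a power function near zero, and $\alpha$ decreases until the marginal value of cash has fallen to $c^+/\gamma$. The fixed cost $K^+$ determines whether the club's cash equivalent ever enters this range.

Two questions remain open. First, our reduction uses value differences that are exponentially small in the input length. It shows hardness of exact optimization and does not exclude a fully polynomial approximation scheme. Second, the reduction needs $S^*>0$. For $K^+\ge\overline K$, Theorems 4.2 and 5.1 apply, but we have not determined the complexity of the ordering problem.
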